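# Unequal Batch Sizes Accelerate Split Federated Learning under Sequential Data Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneity-aware split federated learning (HASFL) gives edge devices different batch sizes (BSs) to shorten each round, and its convergence bound treats this difference as a cost. We show that it is a benefit when devices read their data cyclically in an arbitrary fixed order. For every BS vector and all sufficiently small target errors, we determine the worst-case number of rounds on smooth non-convex losses up to absolute constants. The answer depends on how many pairs of devices have nearly equal BSs. With a common BS $B$, adding devices gives no speedup. Lowering the BSs of $N$ devices so that they are spread out divides the leading sampling term by a factor of order $\sqrt{\min\{N,B\}}$, without randomness or extra communication. We also give a BS rule that minimizes the sampling term up to a constant factor, under any per-device caps and for all target errors at once.

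## I. Introduction

Split federated learning (SFL) [1] lets weak devices train a large model by leaving most of its layers to a server. The HASFL framework of Lin *et al.* [2] chooses a BS $b_i$ and a model splitting (MS) for each device, so that slow devices do not delay the others. The BSs enter its convergence bound through $N^{-2}\sum_i 1/b_i$. This quantity decreases in each $b_i$ and, for a fixed total, is smallest for equal BSs. Unequal BSs therefore appear to be a price paid for shorter rounds.

This conclusion relies on independent sampling. It does not cover a device that reads a stored log or a label-sorted shard from start to end. For such devices, a particular feature of HASFL matters. All datasets have the same size $n$ and all devices work in lockstep, so different BSs mean different epoch lengths $n/b_i$. We ask: *can unequal BSs be useful in themselves, and which function of them governs convergence?*

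Our key observation is that the gradient error of device $i$ oscillates with base frequency $b_i/n$. Devices with equal BSs can err in the same direction in every round, whereas devices with different BSs fall out of phase. Two effects work against this: i) harmonics of different base frequencies can coincide; ii) the errors depend on the model, whose motion can lock nearby frequencies together. The first effect costs only a constant. The second changes the rate.

Our contributions are as follows.

- We prove a deterministic convergence bound for all BSs, MS decisions and fixed data orders (Theorem 1).
- We construct hard instances that match it for every BS vector (Theorem 2 and Corollary 1).
- We give a staggering rule that is optimal up to a constant under any BS caps (Proposition 1). Let $\beta$ be the smoothness, $\vartheta$ the initial gap, $\sigma^2$ the sample variance and $\varepsilon$ the target error. For a common cap $B$, the rule changes the sampling term in the number of rounds from
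$$
\Theta\Big(\frac{\beta\vartheta n}{B}\cdot\frac{\sigma}{\varepsilon^{3/2}}\Big)\quad\text{to}\quad
\Theta\Big(\frac{\beta\vartheta n}{B}\Big[\frac{\sigma}{\sqrt{\min\{N,B\}}\;\varepsilon^{3/2}}+\frac{\sigma^{1/3}}{\varepsilon^{7/6}}\Big]\Big).\tag{1}
$$

Section II reviews earlier work, and Section III describes the model. Section IV contains the convergence analysis. Sections V and VI pose and solve the BS selection problem. Section VII evaluates an example, and Section VIII concludes.

## II. Related Work

Han *et al.* [3] analyzed SFL on heterogeneous data, Lin *et al.* [2] allowed different BSs and cut layers, and [4] allowed the cuts to change over time. Tyurin [5] studied time complexity for workers of unequal speed. These works use unbiased stochastic gradients, for which epoch lengths play no role.

For an arbitrary fixed order, Mishchenko *et al.* [6] and Koloskova *et al.* [7] proved bounds whose leading term, applied to a common BS $B$, is the left side of (1). The general bound of [7] depends on the largest accumulated error over time windows. All devices can be in phase in the first window, so that bound does not detect the gain studied here. Safran and Shamir [8] proved fixed-order lower bounds for strongly convex losses, and Eichner *et al.* [9] showed how block-cyclic data can harm federated training.

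The closest speedups come from changing the order. Yun *et al.* [10] analyzed independent reshuffling and introduced synchronized shuffling, which shifts a shared random permutation across nearly identical datasets. Cooper *et al.* [11] coordinated the orders using past gradients. Horváth *et al.* [12] corrected the bias caused by unequal amounts of shuffled local work. In contrast, we leave the order unchanged and assume no similarity between datasets. To our knowledge, a speedup caused by unequal BSs has not been identified before.

Several of our tools have earlier sources. Lemma 3 is an inequality of large-sieve type [13]. Distinct frequencies are used to separate agents in extremum seeking [14]. The change of variables in Theorem 1 is the Poisson-equation technique, also used in quasi-stochastic approximation [15]. Lemma 1 is the drift estimate of [2], and Lemma 4 adapts the unequal-curvature construction of [16].

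## III. The HASFL Framework with Sequential Data Access

### A. System Model

There are $N\ge2$ devices. Device $i$ stores sample losses $F_{i,0},\dots,F_{i,n-1}$ in an arbitrary order, with sample indices read modulo $n$. The objective is
$$
f=\frac1N\sum_i f_i,\qquad f_i=\frac1n\sum_k F_{i,k}.
$$
As in [2], let $L_c$ be the deepest cut. The first $L_c$ layers form the *client-specific block* of the model $w$, and the remaining layers form the *common block*.

The BSs $b=(b_1,\dots,b_N)$, the MS and the learning rate $\gamma$ are fixed during training. We assume $n\ge8$ and $b_{\max}\le n/\ln n$, which implies $b_{\max}\le n/2$. Put
$$
c_i=\frac1{Nb_i},\qquad \bar b=\Big(\sum_i c_i\Big)^{-1},\qquad e(x)=\exp(2\pi\mathrm i x/n).
$$
Thus $\bar b$ is the harmonic mean of the BSs.

### B. Training Procedure

All devices start from $w^0$. In round $t\ge0$, device $i$ reads its next $b_i$ samples, which give the gradient
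$$
g_i^t(w)=\frac1{b_i}\sum_{k=tb_i}^{(t+1)b_i-1}\nabla F_{i,k}(w).
$$
Its copy $w_i^t$ moves by $-\gamma g_i^t(w_i^t)$. The common block is then averaged over devices. The client-specific block is averaged when $I$ divides $t+1$. The mean model $w^t=\frac1N\sum_iw_i^t$ therefore satisfies
$$
w^{t+1}=w^t-\frac\gamma N\sum_i g_i^t(w_i^t).\tag{2}
$$
This is the update of [2], with sequential reading in place of random sampling.

## IV. Convergence Analysis

**Assumption 1** (Smoothness). Every $F_{i,k}$ is $\beta$-smooth, and $f(w^0)-f^*\le\vartheta$, where $f^*=\inf f$.

**Assumption 2** (Variance and client-side gradients). For all $i$ and $w$, we have $\frac1n\sum_k\|\nabla F_{i,k}(w)-\nabla f_i(w)\|^2\le\sigma^2$. The client-specific block of every $\nabla F_{i,k}(w)$ has norm at most $G_c$.

The quantity $G_c^2$ corresponds to $\sum_{j\le L_c}G_j^2$ in [2]. Throughout, we take the bound $\vartheta$ large enough that $\sigma^2\le\beta\vartheta$. An *instance* consists of losses and a starting point satisfying both assumptions, with blocks of any dimension. We write $\eta=\beta\gamma n$.

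The central quantity is the *coherence* of the BSs at resolution $h>0$:
$$
\Psi(h)=\frac1{N^2}\sum_{i,i':\,|b_i-b_{i'}|<h}\frac1{b_ib_{i'}}.\tag{3}
$$
The sum is over ordered pairs, including $i=i'$. The function $\Psi$ is nondecreasing, and $\Psi(h)=\Psi(\lceil h\rceil)$.

To estimate it, group the devices into *cells* $\mathcal C_q=\{i:(q-1)h<b_i\le qh\}$. Let $m_q=\sum_{i\in\mathcal C_q}c_i$, and let $q(i)$ be the cell of device $i$. Every pair in one cell is counted in (3), and every counted pair lies in equal or adjacent cells. Hence
$$
\sum_qm_q^2\le\Psi(h)\le3\sum_qm_q^2.\tag{4}
$$

### A. Upper Bound

**Lemma 1.** For all $t$, we have $\frac1N\sum_i\|w_i^t-w^t\|^2\le\gamma^2(I-1)^2G_c^2$.

*Proof.* The common blocks agree. Each client-specific block has made at most $I-1$ steps of length at most $\gamma G_c$ since the last aggregation. The variance of these blocks is at most their second moment about that aggregate. ∎

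Let $l$ range over the nonzero integers in $(-n/2,n/2]$, and define
$$
a_{i,l}(w)=\frac1n\sum_ke(-lk)\nabla F_{i,k}(w).
$$
Then $\nabla F_{i,k}=\nabla f_i+\sum_le(lk)a_{i,l}$. Parseval's identity gives
$$
\sum_l\|a_{i,l}(w)\|^2\le\sigma^2,\qquad \sum_l\|a_{i,l}(w)-a_{i,l}(w')\|^2\le\beta^2\|w-w'\|^2.\tag{5}
$$
We also use the elementary facts
$$
|e(x)-1|\ge\frac{4|x|}n\quad(|x|\le n/2),\qquad \sum_l\frac1{|e(l)-1|^2}=\frac{n^2-1}{12}.\tag{6}
$$
The accumulated gradient error is represented by
$$
S_t(w)=\sum_{i,l}c_i\,\frac{e(lb_it)}{e(l)-1}\,a_{i,l}(w).
$$
This vector is real, since the terms for $l$ and $-l$ modulo $n$ are conjugate.

**Lemma 2.** We have $\frac1N\sum_ig_i^t=\nabla f+S_{t+1}-S_t$. Moreover, $\|S_t\|\le n\sigma/(\sqrt{12}\,\bar b)$, and $S_t$ is Lipschitz with constant $n\beta/(\sqrt{12}\,\bar b)$.

*Proof.* For the identity, sum the geometric series $\sum_ke(lk)$ over each batch. The bounds follow from Cauchy–Schwarz in $l$, together with (5) and (6). ∎

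These pointwise bounds show no gain from unequal BSs. The gain appears in the time average.

**Lemma 3.** For every $h>0$ and every sequence $z^0,\dots,z^{R-1}$,
$$
\sum_{t<R}\|S_t(z^t)\|^2\le2n^2\Psi(h)\,Q,\qquad
Q=\Big(R+\frac nh\Big)\sigma^2+\frac{n^2\beta^2}{16h^2}\sum_{t<R-1}\|z^{t+1}-z^t\|^2.
$$

*Proof.* Let $\tau=n/(4h)$. Put $x_{i,l}(t)=a_{i,l}(z^t)$ for $0\le t<R$. Extend this sequence to $\mathbb Z$ by letting it decrease linearly to zero over $\lceil\tau\rceil$ steps at each end. By (5), for each $i$,
$$
\sum_l\sum_{t\in\mathbb Z}\Big(\|x_{i,l}(t)\|^2+\tau^2\|x_{i,l}(t+1)-x_{i,l}(t)\|^2\Big)\le Q.\tag{7}
$$
Here each end contributes at most $(\lceil\tau\rceil-1+\tau^2/\lceil\tau\rceil)\sigma^2\le2\tau\sigma^2$.

Write $\hat x(\xi)=\sum_tx(t)e(-\xi t)$ and $W(\xi)=1+\operatorname{dist}(\xi,n\mathbb Z)^2/h^2$. By (6), $W(\xi)\le1+\tau^2|e(\xi)-1|^2$. Parseval's identity and (7) thus give
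$$
\sum_l\frac1n\int_0^nW(\xi)\|\hat x_{i,l}(\xi)\|^2\,d\xi\le Q.\tag{8}
$$

The sequence $X(t)=\sum_{i,l}c_i\,e(lb_it)\,x_{i,l}(t)/(e(l)-1)$ equals $S_t(z^t)$ for $0\le t<R$. By Cauchy–Schwarz,
$$
\|\hat X(\xi)\|^2\le K(\xi)\sum_{i,l}c_im_{q(i)}W(\xi-lb_i)\|\hat x_{i,l}(\xi-lb_i)\|^2,\tag{9}
$$
where
$$
K(\xi)=\sum_l\frac1{|e(l)-1|^2}\sum_i\frac{c_i}{m_{q(i)}W(\xi-lb_i)}.
$$

We now show that $K\le2n^2$. Fix $l$ and $\xi$. The weights $c_i/m_q$ sum to one in each nonempty cell. The inner sum is therefore at most $\sum_q1/W(\xi-lv_q)$, where $v_q$ is a BS in cell $q$ that maximizes this term.

As $v$ ranges over $(0,b_{\max}]$, the multiple $rn$ of $n$ nearest to $\xi-lv$ takes at most $2+|l|b_{\max}/n$ values. Put $y=(\xi-rn)/l$. Since $|l|\ge1$ and each cell supplies at most one $v_q$, the cells belonging to a given $r$ contribute at most
$$
\sum_q\frac1{1+(v_q-y)^2/h^2}\le3+2\sum_{j\ge1}\frac1{1+j^2}<6.
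$$
By (6), $\sum_l|l|/|e(l)-1|^2\le\frac{n^2}8(1+\ln\frac n2)\le\frac{n^2}6\ln n$. Consequently,
$$
K(\xi)\le6\Big(\frac{n^2}6+\frac{b_{\max}}n\cdot\frac{n^2\ln n}6\Big)\le2n^2.
$$
Finally, average (9) over $\xi\in[0,n]$, and apply (8) and $\sum_ic_im_{q(i)}=\sum_qm_q^2\le\Psi(h)$. ∎

**Theorem 1.** Let $h>0$, and suppose that $\eta\le\bar b/2$ and $\eta^4\Psi(h)\le h^2$. Then every instance and every $R\ge1$ satisfy
$$
\frac1R\sum_{t<R}\|\nabla f(w^t)\|^2\le\frac{9\vartheta}{\gamma R}+12\Big(1+\frac n{hR}\Big)\beta^2\gamma^2n^2\sigma^2\Psi(h)+4\beta^2\gamma^2(I-1)^2G_c^2.\tag{10}
$$

*Proof.* By Lemma 2, $\gamma S_t$ is Lipschitz with constant at most $1/\sqrt{48}$. There is thus a unique $z^t$ with $z^t=w^t+\gamma S_t(z^t)$. Define
$$
u^t=\frac{z^t-z^{t+1}}\gamma,\qquad r^t=\frac1N\sum_i\big(g_i^t(w_i^t)-g_i^t(z^t)\big).
$$
Substituting the identity of Lemma 2 into (2) gives
$$
u^t=\nabla f(z^t)+r^t-\big(S_{t+1}(z^{t+1})-S_{t+1}(z^t)\big).
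$$
It follows that $\|u^t-\nabla f(z^t)\|^2\le2\|r^t\|^2+\|u^t\|^2/24$. Since $\beta\gamma=\eta/n\le1/4$, smoothness yields
$$
\begin{aligned}
f(z^{t+1})&\le f(z^t)-\frac\gamma2\|\nabla f(z^t)\|^2-\frac\gamma2(1-\beta\gamma)\|u^t\|^2+\frac\gamma2\|u^t-\nabla f(z^t)\|^2\\
&\le f(z^t)-\frac\gamma2\|\nabla f(z^t)\|^2-\frac\gamma4\|u^t\|^2+\gamma\|r^t\|^2.
\end{aligned}\tag{11}
$$

Put $\mathsf D=\beta^2\gamma^2(I-1)^2G_c^2$. By Lemma 1,
$$
\|r^t\|^2\le\frac{\beta^2}N\sum_i\|w_i^t-z^t\|^2\le\mathsf D+\beta^2\gamma^2\|S_t(z^t)\|^2.
$$
Let $\mathsf G$, $\mathsf V$ and $\mathsf S$ be the averages over $t<R$ of $\|\nabla f(z^t)\|^2$, $\|u^t\|^2$ and $\beta^2\gamma^2\|S_t(z^t)\|^2$, respectively. Summing (11) gives
$$
\mathsf G+\frac{\mathsf V}2\le\mathsf A+2\mathsf S+2\mathsf D,\qquad \mathsf A=\frac{2(f(z^0)-f^*)}{\gamma R}.
$$
Lemma 3 and the condition $\eta^4\Psi(h)\le h^2$ give
$$
\mathsf S\le2\mathsf E+\frac{\mathsf V}8,\qquad \mathsf E=\Big(1+\frac n{hR}\Big)\eta^2\sigma^2\Psi(h).
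$$
Hence $\mathsf G+\mathsf S\le\mathsf A+6\mathsf E+2\mathsf D$. By smoothness, the left side of (10) is at most $2(\mathsf G+\mathsf S)$.

It remains to bound $\mathsf A$. Lemma 2 gives $\|z^0-w^0\|^2\le\sigma^2/(48\beta^2)$, and smoothness gives $\|\nabla f(w^0)\|^2\le2\beta\vartheta$. Therefore
$$
f(z^0)-f^*\le2\vartheta+\beta\|z^0-w^0\|^2\le\tfrac94\vartheta,
$$
so $2\mathsf A\le9\vartheta/(\gamma R)$. ∎

### B. Lower Bound

Theorem 1 charges for pairs of BSs that are merely close. We next show that this is necessary, because the progress of training can hold such devices in phase.

**Theorem 2.** Let $0<\gamma\le2/\beta$ and $R\ge1$. Define $U>0$ by $U^2=\vartheta/(2\gamma R+2/\beta)$. For every $0<h\le\min\{\eta U/\sigma,b_{\min}\}$, there is an instance with $f_1=\dots=f_N$ such that, for all $t\le R$,
$$
\|\nabla f(w^t)\|^2\ge U^2+4\cdot10^{-8}\,\sigma^2\min\{\eta,b_{\min}\}^2\,\Psi(h).\tag{12}
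$$

*Proof.* The losses will depend only on the common block, so $I$ and the MS play no role. This block has one real coordinate $s$ and one coordinate $y_q\in\mathbb C\cong\mathbb R^2$ for each nonempty cell.

*a) Objective.* Let $\phi'=-U$ for $s\le\gamma UR$. Beyond that point, let $\phi'$ rise with slope $\beta/2$ until it reaches zero, and then remain zero. Normalize $\min\phi=0$, so that $\phi(0)=U^2(\gamma R+1/\beta)=\vartheta/2$. Set
$$
f(y,s)=\frac\beta4\|y\|^2+\phi(s).
$$
This function is $\beta/2$-smooth.

*b) Samples.* Put $\rho=\sigma/(2\pi\beta)$ and $\sigma_0=\sigma/100$. Let $\chi$ be the odd function whose derivative equals $1$ on $[0,\rho]$, falls linearly to $0$ on $[\rho,2\rho]$, and vanishes afterwards. Then $|\chi|\le3\rho/2$, $|\chi'|\le1$, and $\chi'$ is $1/\rho$-Lipschitz. We apply $\chi$ separately to real and imaginary parts.

Let $v_q$ now be the arithmetic mean of the BSs in cell $q$, and let $p_q=|\mathcal C_q|/N$. For $i\in\mathcal C_q$, define
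$$
\nu_i=\frac{b_i-v_q}{\gamma U},\qquad D_i=\frac1{b_i}\sum_{k=0}^{b_i-1}e(k),\qquad
F_{i,k}=f-\sigma_0\operatorname{Re}\Big[D_i^{-1}e(k-\nu_is)\,\overline{\chi(y_q)}\Big].
$$
The added term sums to zero over $k$, so $f_i=f$. We also have
$$
|D_i|=\frac{\sin(\pi b_i/n)}{b_i\sin(\pi/n)}\ge\frac2\pi,\qquad \frac{2\pi|\nu_i|}n\le\frac{2\pi h}{n\gamma U}\le\frac1\rho.
$$

The added term is therefore a sum of two functions of the form $A\cos(\omega s+\varphi)\chi(x)$, with $0\le A\le\pi\sigma_0/2$ and $|\omega|\le1/\rho$. Each has gradient norm at most $2A$ and is $2.5A/\rho$-smooth. Their sum has gradient norm at most $2\pi\sigma_0<\sigma$ and smoothness at most $5\pi^2\beta/100<\beta/2$. The smoothness and variance assumptions follow.

*c) Trajectory.* Put $\lambda=\beta\gamma/2\in(0,1]$ and
$$
Y_q=\frac{\gamma\sigma_0p_q}{e(v_q)-1+\lambda}.
$$
The modulus of the denominator lies between $\lambda$ and $2\pi v_q/n+\lambda$. In particular, $|Y_q|\le2\sigma_0p_q/\beta<\rho$. Start from $(y,s)=(Y,0)$. The initial gap is at most $\vartheta/2+\sigma_0^2/\beta\le\vartheta$.

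We claim that $s^t=\gamma Ut$ and $y_q^t=Y_qe(v_qt)$ for all $t\le R$. Suppose this holds at some $t<R$. Near that point, the batch loss of device $i\in\mathcal C_q$ is
$$
f-\sigma_0\operatorname{Re}\big[e(b_it-\nu_is)\,\overline{y_q}\big].
$$
Since $b_it-\nu_is^t=v_qt$, all devices in the cell have the same phase. Thus
$$
y_q^{t+1}=(1-\lambda)y_q^t+\gamma\sigma_0p_q\,e(v_qt)=Y_q\,e(v_q(t+1)).
$$
The $s$-derivative of the added term is $\nu_i$ times a number that depends only on $q$. These derivatives cancel, because $\sum_{i\in\mathcal C_q}\nu_i=0$. Hence $s^{t+1}=s^t+\gamma U$, which proves the claim.

*d) Gradient norm.* Let $\eta_0=\min\{\eta,b_{\min}\}\le v_q$. Since $h\le b_{\min}$, we have $v_q\le2b_i$ for $i\in\mathcal C_q$, and so $m_q\le2p_q/v_q$. Therefore
$$
\frac\beta2|Y_q|\ge\frac{\sigma_0p_q\eta}{4\pi v_q+\eta}\ge\frac{\sigma_0p_q\eta_0}{14v_q}\ge\frac{\sigma\eta_0m_q}{2800}.
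$$
Now (12) follows from $\|\nabla f(w^t)\|^2=U^2+\frac{\beta^2}4\|Y\|^2$ and (4). ∎

The client drift term in (10) is also necessary.

**Lemma 4.** Let $\lambda=\beta\gamma/2\le1$. Suppose that $0<\Gamma\le\frac{G_c}{12}\min\{1,\lambda(I-1)\}$ and $3\Gamma^2\le\beta\vartheta$. Then some instance has $\|\nabla f(w^t)\|\ge\Gamma/2$ for all $t$.

*Proof.* Let $p=\lfloor N/2\rfloor/N\in[\frac13,\frac12]$ and $\zeta=\frac1I\sum_{t<I}(1-\lambda)^t$. The sequence $1-(1-\lambda)^t$ is concave, so
$$
1-\zeta\ge\tfrac12\big(1-(1-\lambda)^{I-1}\big)\ge\tfrac14\min\{1,\lambda(I-1)\}.
$$
Hence $g=\Gamma/(p(1-\zeta))$ is at most $G_c$.

Use one client-specific coordinate $x$, start from $0$, and let $F_{i,k}=f_i$. For $pN$ devices, let $f_i'(x)$ be $g+\beta x/2$ clipped to $[0,g]$. For the others, let $f_i'=-pg\zeta/(1-p)$. Then $f'$ is nondecreasing and equals $\Gamma+p\beta x/2$ on $[-2g/\beta,0]$. The initial gap is $\Gamma^2/(p\beta)\le\vartheta$.

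After $r<I$ steps, the first group has gradient $g(1-\lambda)^r$. For $t\le I$, the mean model is therefore
$$
x^t=-\gamma pg\sum_{r<t}\big((1-\lambda)^r-\zeta\big).
$$
This gives $x^I=0$, so the trajectory is periodic. Since $(1-\lambda)^r-\zeta\le(1-\lambda)^r(1-\zeta)$, we have $x^t\ge-2\Gamma/\beta$. Thus $f'(x^t)\ge(1-p)\Gamma\ge\Gamma/2$. ∎

### C. Number of Training Rounds

Let $R^*(\varepsilon)$ be the least $R$ for which some $\gamma>0$ ensures $\frac1R\sum_{t<R}\|\nabla f(w^t)\|^2\le\varepsilon$ on every instance. Define
$$
h_\varepsilon=\max\Big\{h>0:\ h\sqrt{\Psi(h)}\le\frac\varepsilon{\sigma^2}\Big\},\qquad
R_{\rm s}=\frac{\beta\vartheta n}{\sigma\sqrt\varepsilon\,h_\varepsilon},\qquad
R_{\rm d}=\frac{\beta\vartheta(I-1)G_c}{\varepsilon^{3/2}}.\tag{13}
$$
The maximum exists because $\Psi$ is positive, nondecreasing and left-continuous. We call $R_{\rm s}$ the *sampling term* and $R_{\rm d}$ the *drift term*.

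**Corollary 1.** For every BS vector, the following hold with absolute constants.

1. If $\varepsilon\le\sigma^2/144$, then $R^*(\varepsilon)=O(R_{\rm s}+R_{\rm d})$.
2. There is an absolute $c>0$ such that $R^*(\varepsilon)=\Theta(R_{\rm s}+R_{\rm d})$ whenever $\varepsilon\le c\,\sigma^2(b_{\min}/\bar b)^6$ and, if $I>1$, also $\varepsilon\le c\,G_c^2$.

*Proof.* Put $\alpha=\sqrt\varepsilon/\sigma\le1/12$ and $\eta_\varepsilon=h_\varepsilon/\alpha$. Then $R_{\rm s}=\beta\vartheta n/(\varepsilon\eta_\varepsilon)$.

The devices with $b_i\le2\bar b$ have total weight $\sum c_i\ge1/(2\bar b)$. For $h\le\bar b$, they occupy at most $3\bar b/h$ cells. By (4) and Cauchy–Schwarz, $\Psi(h)\ge h/(12\bar b^3)$ for such $h$. Since $h_\varepsilon^2\Psi(h_\varepsilon)\le\alpha^4$, we obtain
$$
h_\varepsilon<\bar b,\qquad \eta_\varepsilon\le(12\alpha)^{1/3}\,\bar b.\tag{14}
$$

For part 1, choose $h=h_\varepsilon$ and
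$$
\gamma=\min\Big\{\frac{\eta_\varepsilon}{9\beta n},\ \frac{\sqrt\varepsilon}{4\beta(I-1)G_c}\Big\},\qquad R=\Big\lceil\frac{27\vartheta}{\gamma\varepsilon}\Big\rceil,
$$
omitting the second entry if its denominator is zero. Then $\eta\le\bar b/9$ and $\eta^4\Psi(h)\le h^4\Psi(h)/\alpha^4\le h^2$. Also $R\ge R_{\rm s}\ge n/h$, because $\beta\vartheta\ge\sigma^2$. The three terms of (10) are at most $\varepsilon/3$, $24\varepsilon/81$ and $\varepsilon/4$, and their sum is below $\varepsilon$.

For part 2, take $c$ small enough that $27\varepsilon\le\beta\vartheta$ and, by (14), $10^4\eta_\varepsilon\le b_{\min}$. If $I>1$, also ensure $36\sqrt\varepsilon\le G_c$. Suppose that $(\gamma,R)$ achieves error $\varepsilon$ on every instance.

Taking every loss equal to $\beta s^2/2$ on the common block, with initial gap $\vartheta$, shows that $\gamma\le2/\beta$. Theorem 2 then gives $U^2\le\varepsilon$. Consequently,
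$$
\gamma R\ge\frac\vartheta{4\varepsilon}\ge\frac1\beta,\qquad U^2\ge\frac\vartheta{4\gamma R}.\tag{15}
$$

Assume that $R\le R_{\rm s}/(4\cdot10^4)$. By (15), $\eta\ge10^4\eta_\varepsilon$ and $\eta U^2\ge10^4\varepsilon\eta_\varepsilon$. Multiplying these gives $\eta U/\sigma\ge10^4h_\varepsilon$, so Theorem 2 applies with $h=2h_\varepsilon$. By maximality, $\Psi(2h_\varepsilon)>\alpha^4/(4h_\varepsilon^2)$. The right side of (12) therefore exceeds $\sigma^2\eta_\varepsilon^2\alpha^4/h_\varepsilon^2=\varepsilon$, a contradiction.

Finally, for $I>1$, Lemma 4 with $\Gamma=3\sqrt\varepsilon$ forces $\beta\gamma(I-1)G_c<72\sqrt\varepsilon$. Together with (15), this gives $R>R_{\rm d}/288$. ∎

**Insight 1:** Let $N_v$ be the number of devices with BS $v$. If $\varepsilon\le\sigma^2\sqrt{\Psi(1)}$, then $h_\varepsilon\le1$ and
$$
R_{\rm s}=\frac{\beta\vartheta n\sigma}{\varepsilon^{3/2}}\cdot\frac1N\sqrt{\sum_v\frac{N_v^2}{v^2}}.\tag{16}
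$$
The errors of devices that share a BS add linearly, while those of different BSs add in squares. Unlike under independent sampling, lowering a BS can reduce the number of rounds.

**Insight 2:** At larger target errors, the model moves fast enough to lock BSs that differ by less than about $h_\varepsilon$. The BSs must then be spread out, and not merely distinct.

**Insight 3:** The drift term does not depend on the BSs. The gain from spreading them is therefore realized only until $R_{\rm s}$ falls to $R_{\rm d}$. A shallower cut lowers $G_c$ and leaves more room for this gain.

## V. Problem Formulation

In the latency model of [2], the duration of a round and the memory used are nondecreasing in every $b_i$. Once the MS and the forward and backward deadlines are fixed, each device has a largest admissible BS $\kappa_i$. We take these caps to be integers in $[1,n/\ln n]$. Since $R_{\rm d}$ is then fixed, Corollary 1 leads to
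$$
\mathcal P:\quad\min_b\ R_{\rm s}(b)\qquad\text{s.t.}\quad b_i\in\{1,\dots,\kappa_i\}\ \text{ for all }i.
$$
The round bound of [2] is minimized by $b_i=\kappa_i$. We will see that this choice can miss the optimum of $\mathcal P$ by a factor of order $\sqrt N$.

## VI. Solution Approach

The *staggering rule* is as follows. For $j\ge0$, let class $j$ consist of the $M_j$ devices with $2^j\le\kappa_i<2^{j+1}$. Number them $r=0,\dots,M_j-1$, and give device $r$ the BS
$$
b^\circ=2^j-\big\lfloor r\,2^{j-1}/M_j\big\rfloor.
$$
This BS lies in $(2^{j-1},2^j]$, so $\kappa_i/4<b_i^\circ\le\kappa_i$. The rule uses none of $\beta$, $\sigma$, $\vartheta$ or $\varepsilon$.

**Proposition 1.** For every feasible $b$ and every $\varepsilon>0$, we have $R_{\rm s}(b^\circ)\le30\,R_{\rm s}(b)$. If all caps equal $B$ and $\varepsilon\le\sigma^2/144$, then $R_{\rm s}(B,\dots,B)$ and $R_{\rm s}(b^\circ)$ have the two orders in (1).

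*Proof.* We mark quantities belonging to $b^\circ$ by a circle and show that $\Psi^\circ(h)\le864\,\Psi(h)$. It suffices to treat integer $h$.

A device in the first cell of $b^\circ$ has $b_i\le\kappa_i<4h$ and $c_i^\circ\le4c_i$. Hence
$$
(m_1^\circ)^2\le16(m_1+\dots+m_4)^2\le64\,\Psi(h).
$$

Every other cell meets at most two of the ranges $(2^{j-1},2^j]$, and only ranges with $2^j>h$. Under $b^\circ$, any cell contains at most $1+2hM_j/2^j$ devices of class $j$, each of weight at most $2/(N2^j)$. Therefore
$$
\sum_{q\ge2}(m_q^\circ)^2\le\frac8{N^2}\sum_{j:\,2^j>h}4^{-j}\Big(M_j+\frac{2hM_j^2}{2^j}\Big).\tag{17}
$$

Under $b$, such a class occupies at most $3\cdot2^j/h$ cells. Let $P_j$ be the number of its ordered pairs that share a cell. By Cauchy–Schwarz,
$$
P_j\ge\max\Big\{M_j,\ \frac{hM_j^2}{3\cdot2^j}\Big\}.
$$
The bracket in (17) is thus at most $7P_j$. Each of these pairs contributes at least $N^{-2}4^{-j-1}$ to $\Psi(h)$, so (17) is at most $224\,\Psi(h)$. By (4), $\Psi^\circ\le3(64+224)\Psi=864\,\Psi$. Since $864<30^2$, definition (13) gives $h_\varepsilon^\circ\ge h_\varepsilon/30$, which proves the first claim.

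Now let all caps equal $B$. Equal BSs give $\Psi\equiv B^{-2}$, and hence the left side of (1). For $b^\circ$ there is a single class. For $h\le B$, the two cell counts above give
$$
\Psi^\circ(h)=\Theta\Big(\frac1{B^2}\Big[\frac1N+\frac{\lceil h\rceil}B\Big]\Big)=\Theta\Big(\frac1{B^2}\Big[\frac1{\min\{N,B\}}+\frac hB\Big]\Big).
$$
By (14), $h_\varepsilon^\circ<B$. Solving (13) with $\alpha=\sqrt\varepsilon/\sigma$ gives
$$
h_\varepsilon^\circ=\Theta\Big(B\min\Big\{\alpha^2\sqrt{\min\{N,B\}},\ \alpha^{4/3}\Big\}\Big),
$$
which yields the right side of (1). ∎

**Remark:** For a common cap, the staggered BSs are within a factor of two of one another. The condition on $b_{\min}/\bar b$ in Corollary 1 then costs only an absolute constant, so both terms on the right of (1) are attained in the worst case. The objective (16) can also be minimized exactly. Create slots $(v,r)$, $1\le r\le N$, of cost $(2r-1)/v^2$, and find a minimum-cost assignment of devices to slots with $v\le\kappa_i$. An optimal assignment uses the first $N_v$ slots of each $v$, at total cost $\sum_vN_v^2/v^2$.

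## VII. Performance Evaluation

The constants above are not optimized, so we evaluate an example in closed form. We report no training experiments.

Let every device store the same ordered losses
$$
F_{i,k}(y)=\frac\beta2|y|^2-\sigma\operatorname{Re}[e(k)\bar y]
$$
on a common coordinate $y\in\mathbb C$, and let $\beta\gamma\le1$. The recursion (2) is linear. Apart from a geometrically decaying transient,
$$
\nabla f(y^t)=\frac{\beta\gamma\sigma}N\sum_i\frac{D_i\,e(b_it)}{e(b_i)-1+\beta\gamma},
$$
with $D_i$ as in the proof of Theorem 2. Terms with different BSs are orthogonal over $n$ rounds. As $\gamma\to0$, the long-run mean of $\|\nabla f(y^t)\|^2$ is therefore
$$
(1+o(1))\,\frac{\beta^2\gamma^2\sigma^2}{4\sin^2(\pi/n)}\,\Psi(1).
$$
We take $N=20$ and $n=2500$, the system size used for CIFAR-10 in [2].

| BSs | Samples per round | $N^{-2}\sum_i1/b_i$ | $\Psi(1)$ |
|---|---|---|---|
| All equal to 64 | 1280 | $7.8\times10^{-4}$ | $2.44\times10^{-4}$ |
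| $45,46,\dots,64$ | 1090 | $9.3\times10^{-4}$ | $1.74\times10^{-5}$ |

The independent-sampling variance term rates the second choice about 19% worse. Under sequential access, its error floor at small learning rates is 14 times lower, and it uploads 15% fewer activations per round.

## VIII. Conclusions

We have determined, up to absolute constants and for sufficiently small target errors, how many rounds HASFL needs when devices read their data in an arbitrary fixed order. The BSs enter through the coherence $\Psi$, which penalizes pairs of nearly equal BSs. Staggering the BSs minimizes the sampling term up to a constant and gives a speedup in the number of devices that equal BSs cannot give. The lower bounds concern the HASFL update with a constant learning rate and fixed BSs. They do not apply to methods that reshuffle the data or accumulate gradients over an epoch.
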